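# Signs and Levels: Minimax Constraint Violation for Offline CMDPs with Small Cost Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming (LP) methods for offline safe reinforcement learning (RL) guarantee a constraint violation of $O(1/\sqrt n)$ from $n$ samples, provided that a known class contains the sign of each candidate's flow residual. We ask whether the violation falls to $O(1/n)$ when the cost threshold is zero, and we determine its minimax order at every threshold in $[0,1/2]$. At threshold zero and discount factor $\gamma$, the rate under sign completeness is $n^{-1/2}(\log n)^{-\log_3(1/\gamma)}$. With no completeness assumption, safety is still learnable on arbitrarily large state spaces, at the rate $(\log n)^{-\log_2(1/\gamma)}$. If the class contains logarithmically many further level sets per candidate, the rate is $1/n$. One algorithm attains all three rates without knowing which assumption holds. The lower bounds use only two candidate weights and one test function.

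## 1 Introduction

Offline safe RL learns a policy for a constrained Markov decision process (CMDP) from logged data. When the cost records a collision or a fall, the permitted cost $\tau$ is zero or very small. The quantity of main interest is then the amount by which the learned policy exceeds $\tau$.

Zhang et al. [2024], building on Ozdaglar et al. [2023], study this problem under partial data coverage. They search a class $\mathcal W$ of importance weights and assume that a second class $\mathcal X$ contains the sign of each weight's Bellman flow residual. Both of their grid-world experiments take $\tau=0$, but their violation bound is of order $1/\sqrt n$ for every $\tau$. In a one-step problem, a zero threshold is much easier: an event never seen in $n$ samples has probability $O(1/n)$. This suggests the following question.

*How much safety does a small threshold buy when only the signs of the flow residuals are available?*

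Table 1 gives the answer at $\tau=0$.

**Table 1:** Violation at $\tau=0$, for fixed discount factor, weight bound and class sizes, in the worst case over state spaces. Here $\pi_\mu$ is the behavior policy, $\lambda\le1/3$ is fixed, and $\omega=\ln\gamma/\ln(\gamma\lambda)$.

| Completeness | Zhang et al. [2024] | Minimax rate | Minimax rate if $\pi_\mu\ge\lambda$ |
|---|---|---|---|
| None | no guarantee | $(\log n)^{-\log_2(1/\gamma)}$ | $n^{-\omega}$ |
| Sign | $O(n^{-1/2})$ | $n^{-1/2}(\log n)^{-\log_3(1/\gamma)}$ | $n^{-(1+\omega)/2}$ |
| Level | $O(n^{-1/2})$ | $n^{-1}$ | $n^{-1}$ |

Our contributions are as follows.

- Under sign completeness, we improve the known violation rate whenever $\tau=o(n^{-1/2})$ and prove that the new rate is optimal. In particular, no algorithm attains $1/n$.
- Without completeness, we give a vanishing violation bound at $\tau=0$ that does not depend on the numbers of states and actions, and we prove it optimal.
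- We introduce level completeness and show that it gives the rate $\sqrt{\tau/n}+1/n$. In episodic problems it follows from sign completeness for layerwise convex classes containing zero.

### 1.1 Related Work

**Offline safe RL:** Le et al. [2019] and Hong et al. [2024] obtain $n^{-1/2}$ violation under full coverage. Zhang et al. [2024] obtain it under partial coverage. Ko et al. [2025] replace the sign class by all-policy value realizability and obtain the same order under Slater's condition. None of these rates improves as $\tau\to0$. Small-cost bounds are known for value-based offline RL under distributional or ordinary Bellman completeness [Wang et al., 2023, Ayoub et al., 2024]. We use no value class.

**Importance weights:** The sign class and the $\ell_1$ error bound for approximate flows are due to Ozdaglar et al. [2023]. Rashidinejad et al. [2022] control flow validity multiplicatively, under different completeness assumptions. For a fixed target policy, van der Laan and Kallus [2026a] remove completeness through a divergence contraction, and our proof of the fast rate uses a similar contraction. Testing a weight against functions of itself is the idea of Bellman calibration [van der Laan and Kallus, 2026b]. We use one such function to select among policies, only one of which needs a correct weight.

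**Lower bounds:** We hide a random partition in a large state space, following Foster et al. [2022] and Jia et al. [2024]. The new ingredient is a chain of increasingly rare actions, which produces the bases 2 and 3 in Table 1.

## 2 Problem Setup

### 2.1 Convex CMDP problem

Let $\mathcal S$ and $\mathcal A$ be finite, with unknown transition kernel $P$, known initial distribution $\mu_0$, and $\gamma\in(0,1)$. The occupancy measure of a policy $\pi$ is $d_\pi(s,a)=(1-\gamma)\sum_t\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a)$. We consider the feasible problem

$$\min_\pi f(d_\pi)\quad\text{s.t.}\quad g(d_\pi):=\max_{c\in\mathcal C}\langle c,d_\pi\rangle\le\tau,$$

where $\mathcal C$ is a finite set of costs with values in $[0,1]$ and $\tau\in[0,1]$. The *violation* of $\pi$ is $g(d_\pi)-\tau$.

The objective has the form $f(d)=F(\sum_{s,a}d(s,a)\Phi(s,a))$, where $\|\Phi(s,a)\|_2\le1$ and $F$ is convex and $L$-Lipschitz. This covers linear rewards and all convex objectives that are Lipschitz in the Euclidean norm.

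### 2.2 Offline Reinforcement Learning

**Assumption 1 (Logged data).** *We observe $n$ independent triples $(s_i,a_i,s_i')$, with $(s_i,a_i)\sim\mu=d_{\pi_\mu}$ for a known stationary policy $\pi_\mu$, and $s_i'\sim P(\cdot\mid s_i,a_i)$.*

**Assumption 2 (Realizability).** *A known finite class $\mathcal W$ of functions $\mathcal S\times\mathcal A\to[0,B]$, with $B\ge1$, contains a $w^*$ such that $\mu\cdot w^*=d_{\pi^*}$ for an optimal policy $\pi^*$.*

For a weight $w$, let $v_w(s)=\sum_a\pi_\mu(a\mid s)w(s,a)$. The extracted policy is $\pi_w(a\mid s)=\pi_\mu(a\mid s)w(s,a)/v_w(s)$, taken to be uniform if $v_w(s)=0$. The state mass, inflow and residual of $w$ are

$$d_w(s)=\mu(s)v_w(s),\qquad I_w(s)=(1-\gamma)\mu_0(s)+\gamma\sum_{\bar s,\bar a}\mu(\bar s,\bar a)w(\bar s,\bar a)P(s\mid\bar s,\bar a),\qquad e_w=I_w-d_w.$$

We have $\mu(s,a)w(s,a)=d_w(s)\pi_w(a\mid s)$ and $e_{w^*}=0$. Since $\mu$ satisfies the flow equations, we also have $I_w\le B\mu$.

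**Definition 1 (Completeness).** *A finite family $\mathcal X$ of subsets of $\mathcal S$ is complete at level $\rho$ if, for each $w\in\mathcal W$, some $O\in\mathcal X$ satisfies*
$$\{I_w>\rho d_w\}\subseteq O\subseteq\{I_w\ge\rho d_w\}.$$
*It is **sign complete** if this holds at $\rho=1$. It is **level complete** if this holds at $\rho=1$ and at $\rho=1+2^{-j}$ for all integers $0\le j\le\log_2n$.*

Sign completeness is Assumption 3 of Zhang et al. [2024], with sign vectors written as sets. Level completeness follows from the adjoint type of completeness used in policy evaluation [Uehara et al., 2021]. Indeed, if a finite class contains $I_w/\mu$ for every $w$, one can compare its members with $\rho v_w$.

## 3 Algorithm Design and Main Results

### 3.1 Algorithm Design

A flow error can reach a hazard that the data miss if it passes through states where $\pi_\mu$ rarely follows $\pi_w$. Such states have small $v_w$, because $\pi_w/\pi_\mu\le B/v_w$. Flow balance can be tested more accurately at these states, so we give them more weight. Fix $\delta\in(0,1)$ and set

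$$\iota=\ln\frac{10|\mathcal W|(|\mathcal X|+|\mathcal C|)}{\delta},\qquad\eta=\frac{B\iota}{n},\qquad\psi_w(s)=\frac{\eta}{\eta+v_w(s)}.$$

Let $\mu_{\mathcal D}$ be the empirical state-action distribution. For a function $\varphi$ on states, let

$$\hat d_w(\varphi)=\frac1n\sum_iw(s_i,a_i)\varphi(s_i),\qquad\hat I_w(\varphi)=(1-\gamma)\langle\mu_0,\varphi\rangle+\frac\gamma n\sum_iw(s_i,a_i)\varphi(s_i').$$

Let $E_w$ be the set of triples $(s,a,s')$ such that $w(s,a)>0$ and either $\max_cc(s,a)>0$ or $v_w(s')=0$.

**Algorithm 1.** Minimize $f(\mu_{\mathcal D}\cdot w)$ over the weights $w\in\mathcal W$ that pass the following tests. Output $\hat\pi=\pi_{\hat w}$ for a minimizer $\hat w$.

1. $\sqrt{\hat I_w(\varphi)}\le\sqrt{\hat d_w(\varphi)}+2\sqrt\eta$ for $\varphi=\psi_w$ and for $\varphi=\mathbf 1_O$, $O\in\mathcal X$.
2. $\hat I_w(\varphi)-\hat d_w(\varphi)\le9\eta$ for $\varphi=\mathbf 1_O\sqrt{\psi_w}$, $O\in\mathcal X$.
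3. $\sqrt{g(\mu_{\mathcal D}\cdot w)}\le\sqrt\tau+\sqrt\eta$ and $\sqrt{\hat d_w(1)}\le1+\sqrt\eta$.
4. If $\tau=0$, then $v_w>0$ on the support of $\mu_0$ and no sample lies in $E_w$.

### 3.2 Theoretical Results

Write $\ell(x)=1+\max\{0,\ln(1/x)\}$, and define

$$r_{\rm none}(\eta)=\ell(\tau+\eta)^{-\log_2(1/\gamma)},\qquad r_{\rm sign}(\eta)=\sqrt\eta\;\ell\Big(\frac{\tau+\eta}{\sqrt\eta}\Big)^{-\log_3(1/\gamma)},\qquad r_{\rm level}(\eta)=\sqrt{(\tau+\eta)\eta}.$$

**Theorem 1 (Upper bounds).** *Let Assumptions 1 and 2 hold, and let $\eta\le1$. With probability at least $1-\delta$, Algorithm 1 returns a policy with the following properties, where $C_\gamma$ depends only on $\gamma$.*

*(a) For any $\mathcal X$, $\;g(d_{\hat\pi})-\tau\le C_\gamma B^2\,r_{\rm none}(\eta)$.*

*(b) If $\mathcal X$ is sign complete, then $g(d_{\hat\pi})-\tau\le C_\gamma B^2\,r_{\rm sign}(\eta)$ and*
$$f(d_{\hat\pi})-f(d_{\pi^*})\le\frac{88L\sqrt\eta}{1-\gamma}+6L\sqrt{B\eta}.$$

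*(c) If $\mathcal X$ is level complete, then in addition $\sqrt{g(d_{\hat\pi})}\le\sqrt\tau+36\sqrt\eta/(1-\gamma)$.*

The objective bound is no larger in order than that of Zhang et al. [2024], and no Slater condition is needed. The next theorem shows that all three violation rates are optimal.

**Theorem 2 (Lower bounds).** *Let $\gamma\in(0,1)$, $\tau\in[0,1/2]$ and $n\ge2$, and fix one of the regimes none, sign or level. There is a finite family of instances in that regime, satisfying Assumptions 1 and 2, with*
$$f\equiv0,\qquad|\mathcal A|\le3,\qquad|\mathcal W|=2,\qquad|\mathcal X|=|\mathcal C|=1,\qquad B=3.$$
*The instances share every object known to the learner. On one of them, any given learner has violation at least $\frac{\gamma^3}{512}\,r(1/n)$ with probability at least $3/8$, where $r$ is the rate of the regime. The learner may output a history-dependent policy.*

These instances contain very rare actions, although the optimal policy is well covered. If action probabilities are bounded below, the logarithmic factors become powers of $n$.

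**Theorem 3 (Exploratory logging).** *Let $\tau=0$, $\lambda\in(0,1/3]$ and $\omega=\ln\gamma/\ln(\gamma\lambda)$. Suppose that $\pi_\mu(a\mid s)\ge\lambda$ everywhere. On the event of Theorem 1, the violation is at most $C_{\gamma,\lambda}\,\eta^{\omega}$. Under sign completeness it is at most $C_{\gamma,\lambda}\,\eta^{(1+\omega)/2}$.*

*Conversely, Theorem 2 holds within this class of behavior policies, with lower bound $\gamma^2\lambda/256$ times $n^{-\omega}$, $n^{-(1+\omega)/2}$ and $n^{-1}$ in the three regimes.*

Thus even uniform logging over three actions does not give $1/n$ from signs, and the exponent tends to $1/2$ as $\gamma\to1$. Layerwise convexity, however, does give $1/n$.

**Proposition 1 (From signs to levels).** *Suppose the states form layers $0,\dots,H$, where layer $0$ is a single initial state, layer $H$ is a single absorbing state, and every other transition advances one layer. For $\alpha\in[0,1]^{H+1}$, let $w^\alpha$ equal $\alpha_hw$ on layer $h$. If $\mathcal X$ is sign complete for all $w^\alpha$ with $w\in\mathcal W$, then a known family of size at most $4|\mathcal X|$ is level complete for $\mathcal W$.*

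*Proof.* Given $\rho\ge1$, take $\alpha_h=\rho^{h-H}$. On each layer $1\le h<H$ we have $e_{w^\alpha}=\alpha_{h-1}(I_w-\rho d_w)$. It remains to enlarge $\mathcal X$ by allowing either membership for each of the two end states. ∎

The hypothesis holds whenever sign completeness is assumed for a product, over layers, of convex classes containing zero.

**Remark 1.** Convexity alone does not suffice: the sign lower bound also holds with $\mathcal W$ replaced by its convex hull (Appendix B.1). Part (c) and the objective bound use only Test 3 and the indicator constraints of Test 1, which are convex in $w$. The tests involving $\psi_w$ need not be convex.

## 4 Theoretical Analysis

This section proves the violation bounds of Theorem 1 from three lemmas. Appendix A proves the lemmas and the remaining upper bounds, and Appendix B proves the lower bounds. We drop the subscript $w$ when the weight is fixed.

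**Lemma 1.** *With probability at least $1-\delta$, the weight $w^*$ passes all tests, and every passing $w$ satisfies:*

*(i) $\langle I,\psi\rangle\le25\eta$, and $\sqrt{I(O)}\le\sqrt{d(O)}+4\sqrt\eta$ for $O\in\mathcal X$;*

*(ii) $\langle e,\mathbf 1_O\sqrt\psi\rangle\le18\eta$ for $O\in\mathcal X$;*

*(iii) $\sqrt{g(\mu\cdot w)}\le\sqrt\tau+2\sqrt\eta$ and $\sqrt{\|d\|_1}\le1+2\sqrt\eta$;*

*(iv) $|f(\mu_{\mathcal D}\cdot w)-f(\mu\cdot w)|\le3L\sqrt{B\eta}$;*

*(v) if $\tau=0$, a fresh sample lies in $E_w$ with probability at most $\eta/B$.*

Work on this event. Fix a passing $w$ and a cost $c\in\mathcal C$, and set

$$J=\langle c,d_{\pi_w}\rangle,\qquad h_t(s)=\mathbb E_{\pi_w}[c(s_t,a_t)\mid s_0=s],\qquad A_t=\langle d,h_t\rangle,$$
$$U_t=(1-\gamma)\sum_{j<t}\gamma^j\langle\mu_0,h_j\rangle+\gamma^tA_t.$$

**Lemma 2.** *We have $U_0=A_0=\langle c,\mu\cdot w\rangle$ and $U_t\to J$. Moreover,*
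$$U_{t+1}-U_t=\gamma^t\langle e,h_t\rangle,\qquad\gamma A_{t+1}\le A_t+\langle e,h_t\rangle.$$

The usual analysis bounds every $\langle e,h_t\rangle$ by $\|e\|_1$. The next lemma does better when $A_t$ is small. Set $(k,R)=(2,1)$ without completeness, and $(k,R)=(3,\sqrt\eta)$ under sign completeness.

**Lemma 3.** *For every $h:\mathcal S\to[0,1]$ and $\theta\ge\eta$,*
$$\langle e,h\rangle\le50R\,\theta^{1/(k-1)}+\frac B\theta\langle d,h\rangle,\qquad\langle e,h\rangle\le50RB.\tag{1}$$
*Under level completeness,*
$$\sqrt{\langle I,h\rangle}\le\sqrt{\langle d,h\rangle}+17\sqrt\eta.\tag{2}$$

**Proof of the violation bounds in (a) and (b).** Let
$$\Lambda=\tau+\eta,\qquad x=\min\{1,\Lambda/R\},\qquad D=52B/\gamma,\qquad y_t=D^2x^{k^{-t}}.$$
The sequence $y_t$ is nondecreasing, $y_t\ge x\ge\eta$, and $Dy_t^{1/k}\le y_{t+1}$.

We claim that $A_t\le Ry_t$ whenever $y_t<1$. If $y_0<1$, then $x<1$, and Lemma 1(iii) gives $A_0\le8\Lambda=8Rx\le Ry_0$. Now suppose that $y_t<1$ and $A_t\le Ry_t$. Taking $\theta=y_t^{1-1/k}\ge\eta$ in (1) gives
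$$\langle e,h_t\rangle\le(50+B)Ry_t^{1/k}.$$
Lemma 2 then gives $A_{t+1}\le DRy_t^{1/k}\le Ry_{t+1}$, which proves the claim.

When $y_t\ge1$, we use the second bound in (1). In both cases, $\langle e,h_t\rangle\le DRy_t^{1/k}\le Ry_{t+1}$. Since $\Lambda\le2x$ and $\sqrt\eta\le R$, we also have
$$A_0-\tau\le8\sqrt{\Lambda\eta}\le12R\sqrt x\le Ry_1.$$
Summing the increments of $U_t$ yields
$$J-\tau\le2D^2R\sum_{t\ge0}\gamma^tx^{k^{-t-1}}.$$

Let $t_0=\lfloor\log_k\ell(x)\rfloor$. Then $x^{k^{-t-1}}\le\exp(1-k^{t_0-t-1})$, so the sum is at most
$$\gamma^{t_0}\sum_{j\in\mathbb Z}\gamma^{-j}\exp(1-k^{j-1}).$$
This series converges, and $\gamma^{t_0}\le\gamma^{-1}\ell(x)^{-\log_k(1/\gamma)}$. As $\ell(x)=\ell(\Lambda/R)$, both bounds follow. ∎

**Proof of (c).** Write $U_t=V+\gamma^tA_t$, where $V\ge0$. By Lemma 2, $U_{t+1}=V+\gamma^t\langle I,h_t\rangle$. Hence (2) gives
$$\sqrt{U_{t+1}}\le\sqrt{U_t}+17\gamma^{t/2}\sqrt\eta.$$
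Sum over $t$, and use $\sqrt{U_0}\le\sqrt\tau+2\sqrt\eta$ and $1/(1-\sqrt\gamma)\le2/(1-\gamma)$. ∎

## 5 Conclusions

We determined the minimax violation of offline CMDPs, as a function of the sample size and the cost threshold, under three completeness conditions. At threshold zero, signs improve on $n^{-1/2}$ by only a power of $\log n$, while level sets give $1/n$. The upper and lower bounds are not matched in their multiplicative dependence on $\gamma$, $B$ and the class sizes. It also remains open whether the first two rates can be attained by a convex program.

## Appendix A Proofs of the upper bounds

We use the Chernoff–Hoeffding, Bernstein and bounded-differences inequalities [Boucheron et al., 2013].

### Proof of Lemma 1

Let $\bar Y$ be the mean of $n$ independent copies of $Y\in[0,B]$. The Chernoff–Hoeffding bound and the inequality $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$ give
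$$\mathbb P\big(|\sqrt{\bar Y}-\sqrt{\mathbb EY}|>\sqrt\eta\big)\le2\exp(-\iota).\tag{3}$$
This remains true if the same nonnegative constant is added under both roots.

Apply (3) to each statistic in Tests 1 and 3, treating the costs separately. On the resulting event, $w^*$ passes these tests. Every passing $w$ satisfies (iii), as well as $\sqrt{\langle I,\varphi\rangle}\le\sqrt{\langle d,\varphi\rangle}+4\sqrt\eta$ for the functions in Test 1. Since
$$\langle d,\psi\rangle=\sum_s\mu(s)\frac{\eta\,v(s)}{\eta+v(s)}\le\eta,$$
this proves (i).

Next consider the deterministic set of weights with $\langle I,\psi\rangle\le25\eta$, which contains $w^*$. For such a weight and $\varphi=\mathbf 1_O\sqrt\psi$, let $Y=w(s,a)(\gamma\varphi(s')-\varphi(s))$. Then $|Y|\le B$ and
$$\mathbb EY^2\le B\,\mathbb E\big[w(s,a)(\gamma\psi(s')+\psi(s))\big]\le26B\eta.$$
Except with probability $2\exp(-\iota)$, Bernstein's inequality gives
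$$|\bar Y-\mathbb EY|\le\sqrt{52B\eta\iota/n}+\frac{4B\iota}{3n}\le9\eta.$$
Thus $w^*$ passes Test 2, and (ii) holds.

The empirical mean of $w\Phi$ has expected Euclidean error at most $B/\sqrt n$. Changing one sample changes this error by at most $2B/n$. Except with probability $\exp(-\iota)$, the error is therefore at most $B/\sqrt n+B\sqrt{2\iota/n}\le3\sqrt{B\eta}$. This proves (iv).

If $\tau=0$, every pair charged by $d_{\pi^*}$ has zero cost. Its possible successors, and all possible initial states, have $v_{w^*}>0$. Hence $w^*$ passes Test 4 almost surely. An event of probability greater than $\iota/n$ is missed by all samples with probability at most $\exp(-\iota)$, which proves (v).

The total failure probability is at most $|\mathcal W|(6|\mathcal X|+2|\mathcal C|+8)\exp(-\iota)\le\delta$. ∎

### Proof of Lemma 2

Since $\mu\cdot w$ has state marginal $d$ and action distribution $\pi_w$, we have $A_0=\langle c,\mu\cdot w\rangle$ and
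$$\langle I,h_t\rangle=(1-\gamma)\langle\mu_0,h_t\rangle+\gamma A_{t+1}.$$
Subtracting $A_t$ gives both displayed relations. Finally, $A_t\le B$, so $U_t\to J$. ∎

### Proof of Lemma 3

Write $e_+=\max\{e,0\}$. On $\{v>\theta\}$ we have $e\le I\le B\mu\le(B/\theta)d$. On $\{v\le\theta\}$ we have $\psi\ge\eta/(2\theta)$. Lemma 1(i) therefore gives
$$e_+(\{v\le\theta\})\le I(\{v\le\theta\})\le50\theta.$$
Under sign completeness, Lemma 1(ii) gives $\langle e_+,\sqrt\psi\rangle\le18\eta$, and so
$$e_+(\{v\le\theta\})\le18\sqrt{2\eta\theta}.$$
This proves the first bound in (1). For the second, take $\theta=B$ in these two estimates, so that $\{v\le\theta\}=\mathcal S$.

For (2), let $A=\langle d,h\rangle\le B$. Let $\sigma=2^{-j}$ with $0\le j\le\log_2n$, and let $O$ witness the level $1+\sigma$. By Lemma 1(i),
$$I(O)\le(1+\sigma)d(O)+16(1+1/\sigma)\eta.$$
The function $\mathbf 1_O$ maximizes $\langle I-(1+\sigma)d,\cdot\rangle$ over $[0,1]^{\mathcal S}$. Hence $\langle e,h\rangle\le\sigma A+32\eta/\sigma$.

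If $A\le\eta$, take $\sigma=1$. Otherwise, take the least power of two that is at least $\sqrt{\eta/A}$. This choice is allowed because $1/n\le\eta/A<1$. In both cases,
$$\langle I,h\rangle\le A+34\sqrt{\eta A}+33\eta\le(\sqrt A+17\sqrt\eta)^2.\qquad∎$$

### Proof of the objective bound

Lemma 1(iii) gives $\|d\|_1\le1+8\sqrt\eta\le9$. Applying Lemma 1(i) to the sign witness gives $\|e_+\|_1\le24\sqrt\eta+16\eta\le40\sqrt\eta$.

Let $P_{\pi_w}$ be the state transition matrix of $\pi_w$. The state marginals satisfy $d_{\pi_w}-d=\sum_t(\gamma P_{\pi_w}^\top)^te$. Therefore
$$\|d_{\pi_w}-d\|_1=2\|(d_{\pi_w}-d)_+\|_1+\|d\|_1-1\le\frac{88\sqrt\eta}{1-\gamma}.$$
The state-action distance is the same, because both measures use $\pi_w$. The function $f$ is $L$-Lipschitz in $\ell_1$. Lemma 1(iv) and the choice of $\hat w$ give $f(\mu\cdot\hat w)\le f(d_{\pi^*})+6L\sqrt{B\eta}$, and the bound follows. ∎

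### Proof of the upper bounds in Theorem 3

Start $\pi_w$ in a state $s$ with $v(s)>0$. Before its first transition in $E_w$, it stays in $\{v>0\}$ and pays nothing. Since $\pi_w\le\pi_\mu/\lambda$,
$$h_t(s)\le\sum_{j\le t}\lambda^{-j-1}\,\mathbb P_{\pi_\mu}\big((s_j,a_j,s_{j+1})\in E_w\mid s_0=s\big).$$
The flow equations give $(\gamma P_{\pi_\mu}^\top)^j\mu\le\mu$. By Lemma 1(v), every measure $\nu\le B\mu$ supported on $\{v>0\}$ thus satisfies $\gamma^t\langle\nu,h_t\rangle\le2\eta\lambda^{-t-1}$. This applies to $d$ and, by Test 4, to $(1-\gamma)\mu_0$. Hence $U_T\le4\eta\lambda^{-T-1}$ for every $T$.

We always have $J-U_T\le\gamma^T$. Under sign completeness, Lemma 2 gives $J-U_T\le40\sqrt\eta\,\gamma^T/(1-\gamma)$. In either regime,
$$J\le4\eta\lambda^{-T-1}+\frac{40R\gamma^T}{1-\gamma}.$$
Take the least $T\ge0$ with $(\gamma\lambda)^T\le\eta/R$. Then $\eta\lambda^{-T}\le R\gamma^T/(\gamma\lambda)$ and $\gamma^T\le(\eta/R)^\omega$. Thus $J\le C_{\gamma,\lambda}R(\eta/R)^\omega$. ∎

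## Appendix B Proofs of the lower bounds

Here we set $(k,R)=(2,1)$ without completeness and $(k,R)=(3,n^{-1/2})$ in the sign regime. Given $T\ge1$, $\kappa\in(0,1/64]$ and $\lambda_0,\dots,\lambda_{T-1}\in(0,1/3]$, define
$$u_j=\prod_{i<j}\lambda_i,\qquad p_j=\kappa u_j^{k-1},\qquad\varepsilon_j=\kappa Ru_j,\qquad q=\min\{\tau,\varepsilon_T\}.$$

**Lemma 4.** *Suppose that*
$$\sum_{j<T}\frac{p_j}{\lambda_j}\le\frac14,\qquad\varepsilon_T\le\frac{p_{T-1}}2,\qquad\gamma^T(\varepsilon_T-q)\le\frac1{64n}.\tag{4}$$
*Then the conclusion of Theorem 2 holds in the corresponding regime, with lower bound $\gamma^{T+1}\varepsilon_0/8$ and with $\pi_\mu\ge\min_j\lambda_j$.*

### B.1 Proof of Lemma 4

**Construction.** The process starts at a root $o$. There are absorbing hazards $Z_0,Z_1,Z_2$ and absorbing goals $G_1,G_2$. For each arm $m\in\{1,2\}$ and each $0\le j<T$, there is a block $S_{m,j}$ of $2N$ states, where $N=200n^2$. Each block is split, in a way unknown to the learner, into $N$ *regular* states and $N$ *traps*. A transition into a half is uniform on that half.

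There are three actions, and $\pi_\mu$ is uniform outside the blocks. In $S_{m,j}$, one action is *go* and has behavior probability $\lambda_j$. The other two, both called *quit*, are equally likely and lead to $Z_0$. From a trap of $S_{m,j}$, go leads to the traps of $S_{m,j+1}$, or to $Z_m$ if $j=T-1$.

Root action $0$ leads to the regular half of each $S_{m,j}$ with probability
$$b_j=\gamma^jp_j(1/\lambda_j-1),$$
and otherwise to $Z_0$. By (4), it leads to $Z_0$ with probability at least $1/2$.

The remaining transitions depend on the type of arm $m$. In each case, unassigned probability goes to $G_m$.

- *Safe arm with parameter $q'$.* Root action $m$ leads to the regular half of $S_{m,0}$ with probability $p_0$. From a regular state in layer $j<T-1$, go leads to the next regular half with probability $p_{j+1}/p_j$. From a regular state in the last layer, it leads to $Z_m$ with probability $q'/p_{T-1}$.
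- *Unsafe arm, $k=3$.* Take a safe arm with parameter $0$. In addition, root action $m$ leads to the traps of $S_{m,0}$ with probability $\varepsilon_0$.
- *Unsafe arm, $k=2$.* Root action $m$ leads to the traps of $S_{m,0}$ with probability $\varepsilon_0=p_0$. From every regular state, go leads to $G_m$.

Each instance has one unsafe arm and one safe arm with parameter $q$. The cost is
$$c=\tau-\tfrac12\gamma^{T+1}q+\tfrac12\mathbf 1_{\{Z_0,Z_1,Z_2\}}\in[0,1].$$
Let $w_m$ equal $3$ at $(o,m)$, at the go actions in the blocks of arm $m$, and at all actions of $G_m$ and $Z_m$. Let it equal $0$ elsewhere. Take $\mathcal W=\{w_1,w_2\}$ and $\mathcal X=\{\mathcal S\}$.

**Realizability and completeness.** Put $\beta_j=(1-\gamma)\gamma^{j+1}/3$. Root action $0$ contributes mass $\beta_jp_j(1/\lambda_j-1)$ to the regular half of $S_{m,j}$. Induction on $j$ in the flow equations gives the following masses under $\mu$, which is uniform on each half.

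| Arm | Regular half | Traps |
|---|---|---|
| Safe | $\beta_jp_j/\lambda_j$ | $0$ |
| Unsafe, $k=3$ | $\beta_jp_j/\lambda_j$ | $\beta_j\varepsilon_j$ |
| Unsafe, $k=2$ | $\beta_jp_j(1/\lambda_j-1)$ | $\beta_jp_j$ |

Suppose arm $m$ is safe. Consider the policy that selects $m$, always goes, and is uniform at absorbing states. Its occupancy of $S_{m,j}$ is $3\beta_jp_j$, which is three times the behavior mass of go there. The states $G_m$ and $Z_m$ are entered only from pairs where $w_m=3$. Hence this policy has occupancy $\mu\cdot w_m$. It reaches a hazard with probability $q$, at time $T+1$, so its cost is exactly $\tau$. As $f\equiv0$, it is optimal.

Suppose $k=3$ and arm $m$ is unsafe. The same computation shows that $e_{w_m}$ vanishes outside the traps of arm $m$. On those traps, $I_{w_m}=3\mu\ge3\lambda_j\mu=d_{w_m}$. Both residuals are therefore nonnegative. Thus $\mathcal X$ is sign complete for $\mathcal W$ and for its convex hull.

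**Indistinguishability.** First replace each observed block state by the name of its block. We compare the law of one such labelled sample with a reference model in which both arms are safe with parameter $\varepsilon_T$. We begin by making arm $m$ unsafe.

For $k=2$, the labelled law does not change. Each block keeps its total mass. The trap mass that plays go is $\beta_jp_j\lambda_j=\beta_j\varepsilon_{j+1}$, which equals the mass that advances in the reference model. The masses of the absorbing states are determined by their inflows.

For $k=3$, note that $\varepsilon_j^2/p_j=\kappa/n$ for every $j$. The following table lists all cells that change. Actions with identical effects are merged, which leaves the $\chi^2$ divergence unchanged.

| Cell | Reference mass, at least | Absolute change, at most |
|---|---|---|
| $(o,m,S_{m,0})$ and $(o,m,G_m)$, each | $(1-\gamma)\kappa/3$ | $(1-\gamma)\varepsilon_0/3$ |
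| $(S_{m,j},\text{go},S_{m,j+1})$, $j<T-1$ | $\beta_jp_{j+1}$ | $\beta_j\varepsilon_{j+1}$ |
| $(S_{m,T-1},\text{go},G_m)$ | $\beta_{T-1}p_{T-1}/2$ | $\beta_{T-1}\varepsilon_{T-1}/3$ |
| $(S_{m,j},\text{quit},Z_0)$ | $\beta_jp_j$ | $\beta_j\varepsilon_j$ |
| Self-loops at $G_m$ and $Z_0$, each | $\gamma/6$ | $\gamma\varepsilon_0/3$ |

In the last row, the change at $G_m$ is $(\gamma^{T+1}\varepsilon_T-\gamma\varepsilon_0)/3$, and the change at $Z_0$ is $\sum_j\gamma^{j+2}(\varepsilon_j-\varepsilon_{j+1})/3$. The cell entering $Z_m$ has mass $\beta_{T-1}\varepsilon_T$ in both models. Since $\sum_j\beta_j\le\gamma/3$,
$$\chi^2\le\Big(\frac{2(1-\gamma)}3+\frac{2\gamma}3\Big)\frac\kappa n+\frac43\varepsilon_0^2\le\frac\kappa n.$$
By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the laws of $n$ labelled samples are within total variation $\sqrt{\kappa/2}<0.09$.

Next lower the parameter of the other arm from $\varepsilon_T$ to $q$. This changes the law of one sample by $\gamma^T(\varepsilon_T-q)/3$ in total variation. By (4), it changes the law of $n$ samples by at most $1/192$.

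Finally, choose all block splits uniformly and independently. Conditionally on the observed halves and actions, some block state appears twice with probability at most $2n^2/N=0.01$. Given no repetition, averaging over the splits makes the observed states uniformly random distinct members of their blocks. So the full data law is within $0.01$ of a fixed randomization of the labelled data.

The two averaged data laws, one for each choice of safe arm, are therefore within total variation $2(0.09+1/192+0.01)<1/4$.

**Violation.** Consider the event that the output policy takes root action $1$ with probability greater than $1/2$. Its probabilities under the two averaged laws differ by less than $1/4$. Hence, on some instance and with probability at least $3/8$, the output selects the safe arm with probability at most $1/2$.

Every trajectory is absorbed by time $T+1$. Quitting leads to a hazard, so no continuation has a smaller hazard probability than always going. This probability is at least $q$ after the safe root action, and at least $\varepsilon_0$ after either other root action. Since $q\le\varepsilon_0/3$, the violation is at least
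$$\tfrac12\gamma^{T+1}\cdot\tfrac12(\varepsilon_0-q)\ge\gamma^{T+1}\varepsilon_0/8.\qquad∎$$

### B.2 Proof of Theorem 2

**No completeness and sign completeness.** Take $\kappa=1/64$ and $\lambda_j=2^{-(k-1)k^j-1}$, so that $u_j=2^{-(k^j+j-1)}$. Let $\Lambda=\tau+1/n$, and let $T\ge1$ be the least integer with $Ru_T\le\Lambda$.

We check the three conditions in (4).

- We have $p_j/\lambda_j=\kappa2^{k-(k-1)j}$, and these terms sum to at most $1/6$.
- With $j=T-1$, the ratio $\varepsilon_T/p_{T-1}$ equals $\lambda_j$ for $k=2$ and $R\,2^{j-3^j-2}$ for $k=3$. Both are at most $1/2$.
- Since $\varepsilon_T\le\kappa\Lambda$, we have $\varepsilon_T-q\le\kappa/n$.

Write $\ell=\ell(\Lambda/R)$. For $j=\lceil\log_k\ell\rceil+1$ we have $u_j\le2^{-2\ell}\le\Lambda/R$. Hence $T\le\log_k\ell+2$. Lemma 4 gives the lower bound
$$\frac{\gamma^{T+1}R}{512}\ge\frac{\gamma^3}{512}\,R\,\ell^{-\log_k(1/\gamma)}.$$

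**Level completeness.** Use two actions and uniform logging. Root action $m$ leads directly to $Z_m$ or $G_m$. The hazard probability is $\tau$ for the safe arm and $\tau+\Delta$ for the other, where $\Delta=\sqrt{\Lambda/n}/64$. Let
$$c=\tau-\gamma\tau/2+\tfrac12\mathbf 1_{\{Z_1,Z_2\}}.$$
Let $w_m$ equal $2$ at $(o,m)$, $G_m$ and $Z_m$, and $0$ elsewhere. The safe arm has cost $\tau$. Both residuals vanish, so $\mathcal X=\{\emptyset\}$ is level complete.

We have $\tau+\Delta\ge\Lambda/64$ and $1-\tau-\Delta\ge0.4$. A sample is a randomized function of a trajectory, and a trajectory uses each arm with probability $1/2$. Relative to the model with two unsafe arms, one sample therefore has KL divergence at most
$$\frac{\Delta^2}{2(\tau+\Delta)(1-\tau-\Delta)}\le\frac1{50n}.$$
By Pinsker's inequality, the two instances are within total variation $0.2$. As in Lemma 4, on one of them the violation is at least $\gamma\Delta/4=\gamma\sqrt{\Lambda/n}/256$ with probability at least $3/8$. ∎

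### B.3 Proof of the lower bounds in Theorem 3

The level-complete instances above already use uniform logging. For the other two regimes, take $\lambda_j=\lambda$ and $\kappa=\lambda/32$. Let $T\ge1$ be the least integer with $R(\gamma\lambda)^T\le1/n$. Since $R>1/n$, we have $(\gamma\lambda)^{T-1}>1/(nR)$.

The first condition in (4) holds because $\sum_jp_j/\lambda\le3/64$. The third holds by the choice of $T$. For the second, $\varepsilon_T/p_{T-1}=\lambda$ when $k=2$. When $k=3$, we have $\lambda^{T-1}>1/(nR)=R$, so
$$\varepsilon_T/p_{T-1}=R\lambda/\lambda^{T-1}\le\lambda.$$

Finally, $\gamma^{T-1}\ge(nR)^{-\omega}$. Lemma 4 gives the lower bound $\gamma^2\lambda R(nR)^{-\omega}/256$, which is the claim for $R=1$ and for $R=n^{-1/2}$. ∎
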